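# Dynamic min-cuts analysis in a network, with polynomial dependence on the cut value

Claude

*Autonomous unpublished manuscript*

## Abstract

A min-cut tree describes the minimum cuts between all pairs of nodes of a fixed undirected network. Aneja, Chandrasekaran and Nair showed how to follow these cuts while the capacities grow with a parameter. When arcs are inserted and deleted freely, subpolynomial time per operation has been known only for cuts of value $(\log n)^{o(1)}$, where $n$ is the number of nodes.

In this paper we give a randomized algorithm for unit capacity networks with at most $N$ nodes and arcs that spends amortized time $k^{O(1)}N^{o(1)}$ per insertion or deletion. In the same time it finds a min-cut between any two given nodes, or reports that its value exceeds $k$. The same bound follows for a global min-cut of value at most $k$. For integer capacities it also holds for the whole parametric flow function of any pair whose maximum flow is at most $k$. For unit capacities and min-cuts of any value, we obtain $(1\pm\varepsilon)$-approximate values in amortized time $O(N^{1-c}/\varepsilon)$, where $c>0$ is a constant.

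*Keywords:* Multiterminal maximal flows; Dynamic edge connectivity; Parametric analysis; Mimicking networks

## 1. Introduction

Let $G=(V,E)$ be an undirected network with $n$ nodes and $m$ arcs. Gomory and Hu [11] showed that one tree reveals a min-cut for every pair of nodes. For polynomially bounded integer capacities, such a tree can now be found in almost linear time [1]. Aneja, Chandrasekaran and Nair [3] studied the network $G(\lambda)$ in which arc $i$ has capacity $\min\{b_i,\lambda\}$. They proved that at most $2m$ trees cover all values of $\lambda$, and applied this to flows that must survive the loss of arcs. Behind their analysis lies a more general question: when the network changes, how little work is needed to keep the min-cuts of all pairs available?

We consider this question for arbitrary insertions and deletions of arcs, and for cuts of value at most a given integer $k$. For such cuts, integer capacities may be replaced by those of $G(k+1)$, and each arc may then be replaced by parallel arcs. We therefore assume unit capacities, with parallel arcs allowed, unless stated otherwise.

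Polylogarithmic time per operation is known for testing 1- and 2-edge-connectivity of a pair [15], and up to 5-edge-connectivity when arcs are only inserted [7]. Jin and Sun [16] obtained deterministic worst-case time $n^{o(1)}$ for $k=(\log n)^{o(1)}$. For unrestricted values in simple networks, Kenneth-Mordoch and Krauthgamer [17] maintain a min-cut tree in time $n^{3/2+o(1)}$ per update. A related static problem is to compress a network while keeping its small cuts between given terminals. Chalermsook et al. [5] do this in almost linear time, with a factor exponential in $k$. Liu [19] avoids that factor but needs time polynomial in the size of the whole network.

Our main result removes the exponential dependence on $k$ from both problems. Write $\delta(X)$ for the set of arcs with exactly one end in $X$, and put $d(X)=|\delta(X)|$. For disjoint nonempty node sets $A$ and $B$, let $v_G(A,B)$ be the value of a min-cut separating them.

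Throughout, the node set is fixed, $N$ bounds $n+m$ at all times, and $1\leqslant k\leqslant N$. *Amortized time* $\tau$ means that initialization and $u$ updates take total time $(N+u)\tau$. Randomized statements hold with high probability over any polynomially long sequence of operations, even if these depend on earlier answers.

**Theorem 1.** *There is a randomized algorithm that supports the following operations on an undirected unit capacity network $G$.*

(a) *Insert or delete an arc, in amortized time $k^{O(1)}N^{o(1)}$.*

(b) *Given a nonempty set $T$ of nodes, return in time $|T|\,k^{O(1)}N^{o(1)}$ a network $H$, obtained from $G$ by identifying nodes, such that $v_H(A,B)=v_G(A,B)$ for all $A,B\subseteq T$ with $v_G(A,B)\leqslant k$.*

*In particular, for any two nodes, a min-cut of value at most $k$ is found, or none is reported to exist, in time $k^{O(1)}N^{o(1)}$.*

Thus subpolynomial time extends from $k=(\log n)^{o(1)}$ to every $k=N^{o(1)}$. Unlike the algorithms of [16,17], ours is randomized and its update bound is amortized. It answers queries without storing a min-cut tree, and we have not tried to optimize the exponent of $k$.

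The proof uses the expander hierarchy of Goranci, Räcke, Saranurak and Tan [13] and the cut covering theorem of Kratsch and Wahlström [18]. The latter was applied to small cuts in [19]. The way we work upwards through the hierarchy resembles dynamic programming over unbreakable decompositions [6].

The new step is Lemma 3. Where [5,16] enumerate the small cuts in a highly connected piece, we use a short sequence of maximum flows to find one small region that serves for all of them. Local flow searches for a single cut appear in [9].

In Section 2 we show how to compress one cluster of the hierarchy while reading only a small portion of it. In Section 3 we prove Theorem 1. Section 4 contains four applications, two of them to the problems of [3].

## 2. Min-cuts within a single cluster

We use two published results. Consider a rooted tree whose leaves are the nodes of $G$. We call its vertices *clusters* and its edges *links*. A cluster also stands for the set of leaves below it, and the link above a cluster $C$ has capacity $d(C)$.

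**Fact A** [13]. *There are $h,q=N^{o(1)}$ and a deterministic algorithm that maintains such a tree, of height at most $h$, in amortized time $N^{o(1)}$ per insertion or deletion. For every $X\subseteq V$, the leaves in $X$ can be separated from the other leaves by links of total capacity at most $q\,d(X)$.*

We have placed a root $V$ above the top clusters of [13]. The algorithm stores the tree explicitly, together with the network obtained by contracting the clusters of each level. Hence each $\delta(C)$ is available as an adjacency list. The number of changes to these lists and to the tree is bounded by the running time.

**Fact B** [18]. *Given a graph with $\ell$ nodes and a set $P$ of its nodes, one can find a set $Z$ of $O(|P|^3)$ nodes with the following property. For all $A,B\subseteq P$, the set $Z$ contains a minimum set of nodes meeting every path from $A$ to $B$, where this set may include nodes of $A$ and $B$. The algorithm takes randomized polynomial time and fails with probability $O(2^{-\ell})$.*

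To describe our algorithm we need a notion of a compressed piece of $G$. A *model* of a set $U\subseteq V$ is built as follows. Take the subnetwork induced by $U$, identify some of its nodes, and drop the loops. Then, for each arc of $\delta(U)$, add a new node called a *port*. Join the port by one arc to the node containing that arc's end in $U$.

The *size* of a model is its number of arcs, including the port arcs. Arcs keep their names, and isolated nodes need not be stored.

Models of disjoint sets can be *glued* into a model of their union. For each arc between two of the sets, we delete its two ports and restore the arc. A model of $V$ has no ports, and each of its cuts is a cut of $G$ with the same arcs.

We describe cuts by coloring nodes black and white. The *cost* of a coloring is the number of arcs whose ends have different colors. For a coloring $x$ of $U$, let $e_U(x)$ be its cost in the subnetwork induced by $U$. A coloring of a model of $U$ *matches* $x$ if:

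- each port has the color that $x$ gives to the end in $U$ of the corresponding arc; and
- its cost is at most $e_U(x)$.

**Lemma 1.** *Let $U$ be partitioned into $U_1,\ldots,U_r$, and let $x$ be a coloring of $U$. Suppose that a model of each $U_i$ has a coloring that matches $x$ on $U_i$. Then these colorings together match $x$ in the glued model.*

**Proof.** The surviving ports keep their colors. Consider a restored arc $(u,w)$. Its two deleted ports had colors $x(u)$ and $x(w)$. If its ends now differ in color, then either $x(u)\neq x(w)$, or one of the two deleted port arcs had ends of different colors. So the total cost is at most $\sum_i e_{U_i}(x)$ plus the number of arcs between different sets $U_i$ that are cut by $x$. This sum is $e_U(x)$. □

Put $\beta=qk$, taking $q$ to be an integer. A cluster $C$ is *small* if $d(C)\leqslant\beta$, and *large* otherwise. The root is small, and a small cluster may contain any number of nodes.

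The *parts* of a small cluster $C$ are the highest small clusters strictly below it. Its *core* is the set of its nodes that lie in no part. Thus each node belongs to the core of the lowest small cluster containing it.

A *labelling* of a small cluster $C$ gives a color to $C$ and to every cluster below it. Its leaves define a coloring of the nodes of $C$, which we denote by the same letter. The labelling is *tame* if

$$\sum_D d(D)\leqslant\beta ,$$

where the sum is over the clusters $D$ strictly below $C$ whose color differs from that of their parent.

A tame labelling remains tame on every small cluster below $C$. By Fact A, every cut of $G$ of value at most $k$ comes from a tame labelling of the root. We call a model of $C$ *faithful* if, for every tame labelling of $C$, it has a matching coloring.

**Lemma 2.** *Consider a tame labelling of $C$ in which $C$ is white. Call a part $D$ exposed if some arc of $\delta(D)$ has a black end in $D$. Then all nodes of the core are white, and at most $\beta$ parts are exposed.*

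**Proof.** A large cluster has the color of its parent, since otherwise its term alone would exceed $\beta$. All clusters on the way from a core node up to $C$, other than $C$ itself, are large. Hence core nodes are white. For the same reason, the parent of every part is white.

Let $u$ be a black node of a part $D$, incident with an arc of $\delta(D)$. On the way from $u$ up to $D$, both included, some cluster $D'$ differs in color from its parent. The arc leaves $D'$, so $d(D')\geqslant1$. Different parts give different clusters $D'$, and the bound follows. □

Now fix a small cluster $C$ and a set $M$ of its parts. Let $U$ be what remains of $C$ after removing the parts in $M$. Suppose that every other part $D$ has a faithful model $H_D$ of size at most $\sigma$, where $\sigma=O(\beta^3)$ is the bound of Lemma 4 below.

Identify all nodes of the core into one node $z$. If the core is empty, let $z$ be a new isolated node. Glue this model of the core to the models $H_D$ to obtain a model $K$ of $U$. The network $K$ may be very large, and we never build it.

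Instead we keep a set $R$ of *open* parts. Let $K_R$ be obtained from $K$ by identifying with $z$ all nodes, other than ports, that come from parts outside $R$.

**Algorithm.** *Grow*$(C,M)$

*Step 0:* List the ports of $U$. Set $R\leftarrow\emptyset$.

*Step 1:* In $K_R$, find a maximum set of arc disjoint chains from the ports to $z$, each ending on its first arrival at $z$.

*Step 2:* For each chain, consider the node of $K$ at which its last arc ends. If this node comes from a part, add that part to $R$.

*Step 3:* If step 2 has been performed $\beta$ times, return $K_R$. Otherwise go to step 1.

**Lemma 3.** *Algorithm "Grow" takes time $(1+|M|)\beta^{O(1)}N^{o(1)}$ and returns a model of $U$ of size $O((1+|M|)\beta^5)$. For every tame labelling $x$ of $C$, this model has a coloring that matches $x$ on $U$ and gives $z$ the color of $C$.*

**Proof.** Every arc of $\delta(U)$ lies in $\delta(C)$ or in $\delta(D)$ for some $D\in M$. So there are $p\leqslant(1+|M|)\beta$ ports, and they can be found by scanning these lists.

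Each port has one arc, so each round opens at most $p$ parts. Every arc of $K_R$ is a port arc or comes from the model of an open part. Hence $K_R$ has at most $p+\sigma\beta p$ arcs. To build it we only need to locate the ends of these arcs, which is done by walking up the tree. Step 1 is a maximum flow computation and takes almost linear time [4]. This proves the bounds.

Let $x$ be tame, and assume by symmetry that $C$ is white. We color $K$ piece by piece:

- Color the model of the core white. By Lemma 2 this matches $x$.
- Color the model of each unexposed part entirely white. Its ports are required to be white and the cost is zero, so this also matches $x$.
- For each exposed part, take a matching coloring of its faithful model.

By Lemma 1 we obtain a coloring of $K$ that matches $x$. Let $S$ be its set of black nodes. Apart from ports, $S$ contains only nodes from exposed parts.

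Let $R_0\subseteq R_1\subseteq\cdots\subseteq R_\beta$ be the successive values of $R$. For the analysis, perform step 1 for $R_\beta$ as well. There is an index $i$ for which no chain found in $K_{R_i}$ ends in an exposed part. Otherwise each of the $\beta+1$ rounds would open a new exposed part, contrary to Lemma 2.

Let $W$ be a min-cut of $K_{R_i}$ that contains all ports and does not contain $z$. Then $W$ is also a set of nodes of $K$. Writing $d_K$ for cut values in $K$, the number of chains in this round is $d_K(W)$.

Viewed in $K$, each of these chains starts in $W$. It ends in the core or in an unexposed part that is not open, and hence outside $S\cup W$. Therefore $d_K(S\cup W)\geqslant d_K(W)$. By submodularity,

$$d_K(S\cap W)\leqslant d_K(S)+d_K(W)-d_K(S\cup W)\leqslant d_K(S)\leqslant e_U(x).$$

Since $R_i\subseteq R_\beta$, no node of $W$ is identified with $z$ in the returned model. Color $S\cap W$ black in that model and everything else white. The cost is $d_K(S\cap W)$, and $z$ is white. The ports have the same colors as before, because $W$ contains them all. □

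It should be noted that the algorithm does not depend on $x$. The successful round $i$ may vary with $x$, but the last network serves for every $x$.

**An example.** Let $M=\emptyset$ and $\beta\geqslant3$, and let $\delta(C)$ consist of two arcs ending at nodes 1 and 2. Suppose that each of the nodes $1,2,3,4$ is a part. The other arcs meeting these nodes are $(1,3)$, $(2,3)$, $(3,4)$ and one arc from 4 to the core. Any number of further parts may be attached to the core.

*Round 1:* The two chains are the port arcs. Parts 1 and 2 are opened.

*Round 2:* Both chains end at node 3, which is opened.

*Round 3:* There is only one chain. It ends at node 4, which is opened.

All later chains end in the core, so the further parts are never read. Separating both ports from $z$ costs 2 until node 3 is opened. Afterwards it costs 1, as it does in $K$.

If the output of "Grow" were passed directly to the next small cluster, its size would be multiplied by a power of $\beta$ at every level. The next lemma prevents this.

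**Lemma 4.** *A model of size $\beta^{O(1)}$ with at most $\beta$ ports can be reduced, by identifying nodes, to size at most $\sigma=O(\beta^3)$. For every coloring of the ports, the least cost of extending it is unchanged. For any fixed $a$, this takes time $(\beta\log N)^{O(1)}$ and fails with probability at most $N^{-a}$.*

**Proof.** Apply Fact B to the line graph of the model, taking $P$ to be the set of port arcs. To obtain the error bound, first add $O(\log N)$ isolated nodes to the line graph.

A set of arcs separates the black ports from the white ports exactly when it meets every path in the line graph between their port arcs. So $Z$ contains a minimum separating set of arcs for every coloring of the ports. Contract every arc that is neither in $Z$ nor a port arc. Each of these minimum cuts survives, and contraction creates no cheaper cut. □

## 3. Min-cuts for all pairs of nodes

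We maintain the tree of Fact A for $G$ itself. The tree does not depend on $k$ or on the models, so a change in a model never causes a change in the tree. For every small cluster $C$ we store a model $H_C$ of size at most $\sigma$.

**Algorithm.** *Update*

*Step 0:* Insert or delete the arc, and update the tree. Mark each cluster that is new, whose set of children has changed, or whose list $\delta(\cdot)$ has changed. Mark all ancestors of these clusters.

*Step 1:* Process the marked clusters from the leaves upwards. If $C$ is large, discard any model stored for it. If $C$ is small, run *Grow*$(C,\emptyset)$, reduce the result by Lemma 4, and store it as $H_C$.

For initialization, build the tree by inserting the initial arcs, mark every cluster, and perform step 1.

**Lemma 5.** *Algorithm "Update" takes amortized time $k^{O(1)}N^{o(1)}$. Unless an application of Lemma 4 has failed, all stored models are faithful after each update.*

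**Proof.** If $C$ is unmarked, then its subtree is unchanged, and so are the lists $\delta(\cdot)$ of all clusters in that subtree, including the leaves. Hence the subnetwork induced by $C$, its ports and its tame labellings are unchanged. If $C$ is small, its model remains faithful.

If $C$ is marked and small, its parts have faithful models by the time it is processed. Lemma 3 then gives a faithful model of $C$, and Lemma 4 preserves faithfulness.

Each change made by the algorithm of Fact A marks $O(h)$ clusters. So the amortized number of marked clusters is $N^{o(1)}$. Each costs $\beta^{O(1)}N^{o(1)}=k^{O(1)}N^{o(1)}$ time. □

To answer a query we open up the small clusters that contain a terminal.

**Algorithm.** *Extract*$(T)$

*Step 0:* Call a small cluster *active* if it contains a node of $T$. Find the active clusters by walking up from $T$. For each active $C$, let $M_C$ be the set of its active parts.

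*Step 1:* For each active $C$, run *Grow*$(C,M_C)$. Denote its node $z$ by $z_C$.

*Step 2:* Glue the resulting models to form $H$. Represent each $t\in T$ by $z_C$, where $C$ is the lowest small cluster containing $t$.

**Lemma 6.** *If the stored models are faithful, algorithm "Extract" satisfies Theorem 1(b).*

**Proof.** There are at most $(h+1)|T|$ active clusters, and each is a part of at most one other. Hence

$$\sum_C(1+|M_C|)\leqslant2(h+1)|T|,$$

and the time bound follows from Lemma 3.

Let $U_C$ be the set modelled by *Grow*$(C,M_C)$. A node belongs to $U_C$ exactly when $C$ is the lowest active cluster containing it. So these sets partition $V$, and $H$ is a model of $V$. A terminal lies in the core of the lowest small cluster containing it, so step 2 represents it correctly. In particular $v_H(A,B)\geqslant v_G(A,B)$ for all $A$ and $B$, where the left side is infinite if a node of $A$ has been identified with a node of $B$.

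Suppose that $v_G(A,B)\leqslant k$. By Fact A, a min-cut between $A$ and $B$ comes from a tame labelling $x$ of the root. This labelling is tame on every active cluster $C$. By Lemma 3, the model of $U_C$ has a coloring that matches $x$ and gives $z_C$ the color of $C$. By Lemma 2, this is also the color under $x$ of every terminal represented by $z_C$.

By Lemma 1, these colorings form a cut of $H$ of value at most $v_G(A,B)$. Every terminal has its original color, so this cut separates $A$ from $B$. □

**Proof of Theorem 1.** Only Lemma 4 uses randomness. Each application uses fresh random bits and fails with probability at most $N^{-a}$, whatever happened before. Taking $a$ large enough, with high probability none fails during a polynomially long sequence of operations. Parts (a) and (b) now follow from Lemmas 5 and 6.

For two nodes $s$ and $t$, take $T=\{s,t\}$ and compute a min-cut in $H$. If its value is at most $k$, its arcs form a min-cut of $G$. Otherwise $v_G(s,t)>k$. □

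## 4. Applications

We first return to the two kinds of problem considered in [3]. We then treat the global min-cut and min-cuts of large value.

### 4.1. Parametric min-cuts under changes of capacity

Let the capacities $b_i$ be positive integers. For a pair $(s,t)$, let $v(\lambda)$ be the min-cut value in $G(\lambda)$, and let $v^*$ be the maximum flow value in $G$. As shown in [3], the function $v$ determines the maximum residual flow after the destruction of an arc, as well as all maximum multiroute flow values.

**Theorem 2.** *For integer capacities, arcs can be inserted, deleted or given new capacities in randomized amortized time $k^{O(1)}N^{o(1)}$. In the same time one can decide for any pair whether $v^*\leqslant k$. If so, one obtains the whole function $v(\lambda)$ and a min-cut for each of its linear pieces.*

**Proof.** For integers $1\leqslant a,j\leqslant2k$, the network $G(a/j)$ scaled by $j$ has integer capacities $\min\{jb_i,a\}\leqslant2k$. Maintain each of these networks by Theorem 1, using parallel arcs and threshold $2k^2$. We have $v^*\leqslant k$ exactly when $v(2k)\leqslant k$. In that case we can evaluate $v$, with a min-cut, at every such point $a/j$.

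Each piece of the concave function $v$ has a nonnegative integral slope and intercept. The slope is at most the least number of arcs in an $s$–$t$ cut, and hence at most $v^*$. The intercept is also at most $v^*$. So every breakpoint is a fraction $a/j$ with $1\leqslant a,j\leqslant k$, and the evaluations determine $v$.

Each piece also has an evaluated point in its interior. This point is $1/(2k)$ for the first piece, $2k$ for the last, and the mediant of the two breakpoints for any other. The capacity of the cut found there is concave in $\lambda$, is at least $v$, and equals $v$ at that interior point. Hence it equals $v$ on the whole piece. □

### 4.2. Widest multiroute channels

Now let the network be fixed, with arbitrary positive real capacities. Let $w_j(s,t)$ be the largest $\lambda$ for which $s$ and $t$ are joined by $j$ arc disjoint chains whose arcs all have capacity at least $\lambda$. Put $w_j(s,t)=0$ if there is no such $\lambda$. This is the width of the best single channel that survives any $j-1$ arc failures. We compute it for all pairs by divide and conquer over the insertions, as is done for offline updates in [5].

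**Theorem 3.** *In randomized time $k^{O(1)}N^{1+o(1)}$ one can construct forests $F_1,\ldots,F_k$ on $V$ such that $w_j(s,t)$ is the smallest link value on the $s$–$t$ path of $F_j$, or zero if there is no such path.*

**Proof.** Sort the arcs so that $b_1\geqslant\cdots\geqslant b_m$, and let $G_i$ consist of the first $i$ arcs with unit capacities. Fix $j\leqslant k$. Being joined by $j$ arc disjoint chains in $G_i$ is an equivalence relation, and its classes only merge as $i$ grows. It suffices to find, for each $i$, the groups of classes that merge at step $i$. For each group, we join one node from each of its classes by a star with link value $b_i$.

Say that two networks *agree on* $T$ if, for all $A,B\subseteq T$, their min-cut values are equal or both exceed $k$. Agreement is transitive and passes to subsets of $T$. It is also preserved when the same arcs, with ends in $T$, are added to both networks. Indeed, each new value is a minimum, over partitions of $T$, of an old value plus the number of added arcs crossing the partition.

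We recurse on intervals $(a,c]$ of indices. A call receives:

- a set $Q$ with one node from each class of $G_a$ that is not a class of $G_c$;
- a network $H$ that agrees with $G_a$ on the set $T$ consisting of $Q$ and the ends of arcs $a+1,\ldots,c$.

The first call uses $H=G_0$, and obtains $Q$ from a min-cut tree of $G_m$.

Let $i$ be the midpoint of the interval. Add the appropriate arcs to $H$ and compute min-cut trees [1]. This partitions $Q$ according to the classes of $G_i$ and of $G_c$. If $c=a+1$, the latter partition gives the required merges.

Otherwise, the set $Q$ for the first half consists of the nodes that are not alone in their group at time $i$. For the second half, take one node from each group at time $i$ that grows by time $c$. The networks for the two halves come from Theorem 1, applied to $H$ and to $H$ with arcs $a+1,\ldots,i$ added. If $k$ exceeds the size of such a network, lower it to that size. Error probabilities are always measured against the original $N$.

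If the number of classes drops by $\mu$ over an interval, then $|T|\leqslant2\mu+2(c-a)$. These bounds sum to at most $2N$ on each of the $O(\log N)$ levels of the recursion. Every call after the first receives a network of size $|T|k^{O(1)}N^{o(1)}$, and its work is bounded in the same way. □

### 4.3. The global min-cut

For the smallest cut of the whole network, the recent algorithm of [10] has amortized update time $n^{o(1)}$ when this cut has value $n^{o(1)}$. Its time is $n^{O(\sqrt\varepsilon)}$ when the value is at most $n^\varepsilon$. The next result gives $N^{O(\varepsilon)+o(1)}$, using randomization. Like the count of trees in [3], it rests on bounded integers that move in only one direction.

**Theorem 4.** *In a unit capacity network, after each insertion or deletion one can report a global min-cut if its value is at most $k$, and otherwise report that its value exceeds $k$. The randomized amortized time is $k^{O(1)}N^{o(1)}$.*

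**Proof.** Keep a priority queue of pairs of nodes with integer keys. We maintain the invariant that every cut $X$ with $d(X)\leqslant k$ separates some pair whose key is at most $d(X)$.

Initially, pair one fixed node with each other node, using key zero. An insertion lowers no cut and so preserves the invariant. A deletion of $(u,w)$ lowers only cuts that separate $u$ from $w$, so we add this pair with key zero.

To report, query a pair of smallest key by Theorem 1. If its min-cut value is at most its key, the invariant shows that this cut is a global min-cut. Otherwise raise the key to that value, or discard the pair if the value exceeds $k$, and repeat. Both actions preserve the invariant. If the queue is empty, every cut has value greater than $k$.

Each pair is raised or discarded at most $k+1$ times. So the amortized number of queries is $O(k)$. □

### 4.4. Min-cuts of arbitrary value

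Dynamic sparsifiers [2] give $(1\pm\varepsilon)$-approximate min-cuts with query time at least linear in $n$, while [13] gives subpolynomial time with an approximation factor $n^{o(1)}$. Recent $(1\pm\varepsilon)$ results treat planar networks [8] and updates of one kind only [12]. We know of no earlier $(1\pm\varepsilon)$ algorithm with truly sublinear update and query time for general sparse networks under both insertions and deletions. One follows by combining Theorem 1 with periodic recomputation, as is done for matchings in [14].

**Theorem 5.** *There is a constant $c>0$ such that, for unit capacity networks and $0<\varepsilon\leqslant1$, insertions and deletions take randomized amortized time $O(N^{1-c}/\varepsilon)$. The min-cut value of any pair is then returned within a factor $1\pm\varepsilon$ in time $O(N^{1-c})$.*

**Proof.** Let the update and query times of Theorem 1 be at most $k^{\gamma}N^{o(1)}$, and take $k=\lfloor N^{1/(\gamma+1)}\rfloor$. In addition, compute a min-cut tree [1] initially and after every $\lceil\varepsilon k\rceil$ updates. Prepare it for path minimum queries in $O(\log N)$ time.

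If a queried pair has min-cut value at most $k$, Theorem 1 gives that value exactly. Otherwise return the value from the tree. Fewer than $\varepsilon k$ updates have occurred since the tree was computed, and each changes a min-cut value by at most one. So the relative error is less than $\varepsilon$.

The amortized update time is

$$k^{\gamma}N^{o(1)}+\frac{N^{1+o(1)}}{\varepsilon k},$$

and any $c<1/(\gamma+1)$ will do. □
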